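# A Topological Degree for Maximal Monotone Operators of Type (D) in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

We construct a topological degree for maximal monotone operators of type (D) on bounded open subsets of an arbitrary real Banach space. It also covers compact perturbations of such operators and, more generally, operators that depend compactly on the unknown. It is defined when the image of the boundary lies at a positive distance from zero, and a nonzero degree yields approximate zeros. It is invariant under graph-continuous homotopies along which the boundary condition holds locally uniformly, and it is the only normalized additive degree with this invariance. We show that type (D) cannot be omitted, and that the uniformity cannot be omitted in any infinite-dimensional reflexive space. This corrects a theorem of Riahi and frees it from reflexivity.

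Keywords: Topological degree, Maximal monotone operator, Type (D), Nonreflexive Banach space, Continuous selection, Graph-continuity.

## 1. Introduction

A degree allows one to follow the solvability of an inclusion $0\in A(x)$ while $A$ is deformed. For monotone operators from a Banach space $X$ into $X^*$, the theory goes back to Browder [6], who treated sums of a maximal monotone operator and a map of class $(S_+)$ in reflexive spaces. Riahi [19] defined a degree for maximal monotone operators in reflexive spaces by regularizing the Yosida approximation. His main results state its invariance under graph-continuous homotopies, its uniqueness, and a continuation theorem ([19], Theorems 4.2, 4.3 and 4.5).

The reflexive theory has since grown considerably. Compact perturbations are discussed by Kobayashi [14] and densely defined ones by Kartsatos and Skrypnik [13]. Berkovits and Miettunen [4] proved the uniqueness of Browder's degree in general, and Niksirat [18] gave a construction by finite rank approximation. Without reflexivity, Wang, Chen and O'Regan [22] have a degree for maps of class $(S_+)_L$ on separable spaces. Chen and Cho [7] have one for $(S_+)$ maps and weak\* subdifferentials acting from $X^{**}$ to $X^*$. These two theories thus impose a condition of $(S_+)$ type or move the problem to the bidual. On a nonreflexive space itself the usual construction is unavailable, since even the resolvent of a subdifferential can have empty values.

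In this paper $X$ is any real Banach space and the operators are those of Gossez's type (D). This class contains all subdifferentials of proper convex lower semicontinuous functions, and all maximal monotone operators when $X$ is reflexive. We define a degree for the inclusion
$$0\in A_{K(x)}(x),\qquad x\in\Omega,$$
where $\Omega$ is bounded and open, $(A_p)$ is a graph-continuous family of type (D) indexed by a compact space, and $K$ is continuous. The values on $\partial\Omega$ must stay away from zero. The degree detects approximate solutions, is additive, and is invariant under homotopies satisfying the boundary condition locally uniformly (Theorem 4.3). It is unique (Theorem 4.4). Riahi's degree and the Leray–Schauder degree are both recovered from it. To our knowledge it is the first degree for this class in general Banach spaces, even when $K$ is constant. Noncompact perturbations of class $(S_+)$ are not treated.

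The three restrictions in this statement are unavoidable.

- Approximate solutions cannot be replaced by exact ones in any nonreflexive space (Remark 4.6).
- Every maximal monotone operator not of type (D) violates the continuation principle once a translate of the duality map is added. On $\ell^1$ there is no degree for all maximal monotone operators (Proposition 4.8).
- The pointwise condition $0\notin A_t(\partial\Omega)$ used in [19] does not give homotopy invariance. Theorems 4.2(iii) and 4.5 of [19] fail as stated in every infinite-dimensional reflexive space (Proposition 5.4).

Section 2 collects known facts. Section 3 replaces the resolvent by a continuous selection from the graphs. Section 4 defines the degree and proves its properties and uniqueness. Section 5 deals with convex functions.

## 2. Notation and preliminaries

Let $X\ne\{0\}$ be a real Banach space. Operators are identified with their graphs in $Z=X\times X^*$. For $z=(x,x^*)$ put
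$$\|z\|^2=\|x\|^2+\|x^*\|^2,\qquad q(z)=\langle x^*,x\rangle,\qquad r(z)=\tfrac12\|z\|^2+q(z).$$
The functions $q$ and $r$ are uniformly continuous on bounded sets, and
$$r(x,x^*)\ge\tfrac12(\|x\|-\|x^*\|)^2.\tag{1}$$
The duality map $J=\partial(\frac12\|\cdot\|^2)$ may be multivalued. One has $x^*\in J(x)$ exactly when $r(x,-x^*)=0$. We write $N_u=\{u\}\times X^*$ for the subdifferential of the indicator function of $\{u\}$. Compact spaces are Hausdorff, and a map is *compact* if it is continuous with relatively compact range.

A maximal monotone operator $A$ is of *type (D)* [11] if every point of $X^{**}\times X^*$ monotonically related to $A$ is the weak\*$\times$norm limit of a bounded net in $A$. Let $\mathcal M$ be the set of these operators. It is stable under translations and under multiplication by positive scalars.

**Theorem 2.1.** (Known; see [20], Theorems 2.2, 2.14, 4.1, 8.3 and Section 1, together with [3].)

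(a) *A maximal monotone operator $A$ belongs to $\mathcal M$ if and only if $\inf_{a\in A}r(a-z)=0$ for every $z\in Z$.*

(b) *The subdifferential of a proper convex lower semicontinuous function belongs to $\mathcal M$.*

(c) *If $A,B\in\mathcal M$ and $\operatorname{dom}B=X$, then $A+B\in\mathcal M$.*

We give $\mathcal M$ the topology generated by the sets $\{A:A\cap U\neq\emptyset\}$, with $U\subset Z$ open. Thus $A_i\to A$ means that $\operatorname{dist}(a,A_i)\to0$ for each $a\in A$. By maximality this is graph convergence, so continuous maps into $\mathcal M$ are graph-continuous families in the sense of [19].

The function $(z,A)\mapsto\operatorname{dist}(z,A)$ is upper semicontinuous. Translation and multiplication by positive scalars are jointly continuous. Moreover, $\mathcal M$ is Hausdorff. Indeed, if $A\ne B$, maximality gives $a\in A$ and $b\in B$ with $q(a-b)<0$, and no monotone set meets small neighbourhoods of both points.

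**Theorem 2.2.** (Leray–Schauder degree; [1], [10], §8.) *Consider the pairs $(g,\Omega)$ with $\Omega\subset X$ bounded and open and $g:\overline\Omega\to X$ compact, without fixed points on $\partial\Omega$. There is exactly one integer-valued function $d$ on these pairs such that:*

(d₁) *$d(g,\Omega)=1$ if $g$ is constant with value in $\Omega$;*

(d₂) *$d(g,\Omega)=d(g,\Omega_1)+d(g,\Omega_2)$ if $\Omega_1,\Omega_2$ are disjoint open subsets of $\Omega$ whose union contains all fixed points;*

(d₃) *$d$ is invariant under compact homotopies without fixed points on $\partial\Omega$.*

Empty open sets are allowed throughout. In particular $d(g,\Omega)\ne0$ implies that $g$ has a fixed point.

Estimates like (a)–(c) below are familiar from Simons's work on quasidensity [20], [21]. We prove them in the form needed here.

**Lemma 2.3.** *Let $A\in\mathcal M$, $z\in Z$ and $\varepsilon\geq0$.*

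(a) *For $a,b\in Z$ one has $q(a-b)\le r(a)+r(b)$. In particular,*
$$\langle j-v^*,y-v\rangle\ge-r(v,-v^*)\qquad\text{for } j\in J(y),\ (v,v^*)\in Z.\tag{2}$$

(b) *If $q(b-z)\ge-\varepsilon$ for all $b\in A$, then $\operatorname{dist}(z,A)\le\sqrt{2\varepsilon}$.*

(c) *If $a\in A$, $r(a-z)\le\varepsilon$ and $\operatorname{dist}(z,A)\le\eta$, then $\|a-z\|\le\eta+\sqrt{2\eta^2+2\varepsilon}$.*

(d) *Let $S=\{a\in A:r(a-z)\le\varepsilon\}$. If $w\in\overline{\operatorname{conv}}\,S$, then $r(w-z)\le\varepsilon$ and $\operatorname{dist}(w,A)\le\sqrt{2\varepsilon}$. If $w=(1-s)a_0+sa_1$ with $a_0,a_1\in S$ and $s\in[0,1]$, then $\operatorname{dist}(w,A)\le2\sqrt{s(1-s)\varepsilon}$.*

*Proof.* After a translation, $z=0$. The Cauchy–Schwarz inequality gives
$$q(a-b)\le q(a)+q(b)+\|a\|\,\|b\|.\tag{3}$$
This proves the first part of (a). For (2), take $a=(y,-j)$ and $b=(v,-v^*)$.

In (b) we have $\frac12\|b\|^2\le r(b)+\varepsilon$ on $A$, and Theorem 2.1(a) applies.

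For (c), let $b\in A$. Monotonicity and (3) give
$$0\le\varepsilon-\tfrac12\|a\|^2+\tfrac12\|b\|^2+\|a\|\,\|b\|,$$
that is, $(\|a\|-\|b\|)^2\le2\|b\|^2+2\varepsilon$. Let $\|b\|$ tend to $\operatorname{dist}(0,A)$.

For (d) it suffices to consider a finite convex combination $w=\sum\theta_ia_i$ of points of $S$. Since $q$ is a quadratic form,
$$q(w-b)=\sum_i\theta_iq(a_i-b)-\sum_{i<k}\theta_i\theta_kq(a_i-a_k)\qquad(b\in Z).$$
Here $0\le q(a_i-a_k)\le2\varepsilon$ by (a). Taking $b=0$ and using the convexity of $\|\cdot\|^2$ gives $r(w)\le\varepsilon$. Taking $b\in A$ gives $q(w-b)\ge-2\varepsilon\sum_{i<k}\theta_i\theta_k\ge-\varepsilon$. Both distance bounds follow from (b). □

## 3. Continuous approximate resolvents

In this section $P$ is compact and $p\mapsto A_p$ is continuous from $P$ into $\mathcal M$.

We use Michael's theorem [16]: if $\Phi$ is a lower semicontinuous map from a paracompact space to the nonempty subsets of a Banach space, then $\overline{\operatorname{conv}}\,\Phi$ has a continuous selection. The graphs $A_p$ are not convex, so we apply it repeatedly, following Michael's treatment of paraconvex sets [17]. Related parametric constructions for support points of convex sets appear in [8], [9].

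**Proposition 3.1.** *Let $w:P\to Z$ and $\eta:P\to[0,\infty)$ be continuous, with $\operatorname{dist}(w(p),A_p)\le\eta(p)$. There is a continuous $R:P\to Z$ with*
$$R(p)\in A_p,\qquad\|R(p)-w(p)\|\le5\eta(p).$$

*Proof.* The open set $P_0=\{\eta>0\}$ is $\sigma$-compact and regular, hence paracompact. Put $\eta_n=2^{-n}\eta$ and $w_0=w$. Suppose that $w_n$ is continuous on $P_0$ and $\operatorname{dist}(w_n(p),A_p)\le\eta_n(p)$. The sets
$$\Phi(p)=\{a\in A_p:\ r(a-w_n(p))<\eta_n(p)^2/8\},\qquad p\in P_0,$$
are nonempty by Theorem 2.1(a). The map $\Phi$ is lower semicontinuous, because $p\mapsto A_p$ is so and the strict inequality defines an open subset of $P_0\times Z$.

Let $w_{n+1}$ be a continuous selection of $\overline{\operatorname{conv}}\,\Phi$. Parts (d) and (c) of Lemma 2.3 give
$$\operatorname{dist}(w_{n+1}(p),A_p)\le\eta_{n+1}(p),\qquad\|w_{n+1}(p)-w_n(p)\|\le\tfrac52\eta_n(p).$$
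Hence $w_n$ converges uniformly on $P_0$ to a continuous $R$ with $\|R-w\|\le5\eta$. As $A_p$ is closed, $R(p)\in A_p$.

Outside $P_0$ put $R=w$. The bound $\|R-w\|\le5\eta$ gives continuity at these points too. □

**Definition 3.2.** Let $\lambda,\rho>0$. A *$(\lambda,\rho)$-resolvent* of $(A_p)$ is a continuous map $R=(\xi,\xi^*):P\to Z$ such that
$$\lambda\xi^*(p)\in A_p(\xi(p))\quad\text{and}\quad r(R(p))<\rho^2\qquad(p\in P).$$

If $r(R(p))$ were zero, $\xi(p)$ would solve $0\in A_p(x)+\lambda J(x)$. We relax the duality relation, while membership in the graph of $A_p$ remains exact.

**Theorem 3.3.** *A $(\lambda,\rho)$-resolvent exists for all $\lambda,\rho>0$.*

*Proof.* Replacing $A_p$ by $\lambda^{-1}A_p$, assume $\lambda=1$. By upper semicontinuity, $\operatorname{dist}(0,A_p)$ is bounded on $P$. For $0<\varepsilon\le1$ choose, as above, a continuous selection $w$ of $\overline{\operatorname{conv}}\{a\in A_p:r(a)<\varepsilon\}$.

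By Lemma 2.3, $w$ is bounded independently of $\varepsilon$, $r(w(p))\le\varepsilon$, and $\operatorname{dist}(w(p),A_p)\le\sqrt{2\varepsilon}$. Proposition 3.1 gives a continuous selection $R$ of $(A_p)$ with $\|R-w\|\le5\sqrt{2\varepsilon}$. Since $r$ is uniformly continuous on bounded sets, $r(R(p))<\rho^2$ for all $p$ when $\varepsilon$ is small. □

The next lemma supplies the homotopies needed for uniqueness.

**Lemma 3.4.** (a) *The map $(A,\mu,u)\mapsto A+\mu J(\cdot-u)$ is continuous from $\mathcal M\times[0,\infty)\times X$ into $\mathcal M$.*

(b) *Let $(u_p,u_p^*)\in A_p$, with $p\mapsto u_p$ continuous and $p\mapsto u_p^*$ bounded. Then*
$$E(\mu,p)=A_p+\mu J(\cdot-u_p)\quad(\mu<\infty),\qquad E(\infty,p)=N_{u_p}$$
*defines a continuous map $[0,\infty]\times P\to\mathcal M$.*

*Proof.* (a) The values lie in $\mathcal M$ by Theorem 2.1. Let $(A_i,\mu_i,u_i)\to(A,\mu,u)$, $(x,x^*)\in A$ and $j\in J(x-u)$. Choose $(x_i,x_i^*)\in A_i$ tending to $(x,x^*)$, and put $z_i=(x_i,x_i^*+\mu_ij)$. By monotonicity and (2), every $b\in A_i+\mu_iJ(\cdot-u_i)$ satisfies
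$$q(b-z_i)\ge-\mu_i\,r(x_i-u_i,-j).$$
The right side tends to $0$. By Lemma 2.3(b), so does the distance from $z_i$ to $A_i+\mu_iJ(\cdot-u_i)$. Since $z_i\to(x,x^*+\mu j)$, (a) follows.

(b) Only points with $\mu=\infty$ remain to be checked. For $y^*\in X^*$, $0<\mu<\infty$ and $b=(x,x^*)\in E(\mu,p)$,
$$q(b-(u_p,y^*))\ge\mu\|x-u_p\|^2-\|y^*-u_p^*\|\,\|x-u_p\|\ge-\frac{\|y^*-u_p^*\|^2}{4\mu}.$$
Hence
$$\operatorname{dist}\big((u_{p_0},y^*),E(\mu,p)\big)\le\|u_p-u_{p_0}\|+\frac{\|y^*-u_p^*\|}{\sqrt{2\mu}}.$$
This also holds for $\mu=\infty$, and the bound tends to $0$ as $(\mu,p)\to(\infty,p_0)$. □

## 4. Degree for fields of maximal monotone operators

From now on $\Omega\subset X$ is bounded and open, and $m=\sup_{x\in\Omega}\|x\|$, with $m=0$ if $\Omega$ is empty.

**Definition 4.1.** A *field* on $\overline\Omega$ is a compact map $x\mapsto F_x$ from $\overline\Omega$ into $\mathcal M$. Equivalently, $F_x=A_{K(x)}$, where $P$ is compact and $K:\overline\Omega\to P$, $A:P\to\mathcal M$ are continuous. Put
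$$\widehat F(x)=F_x(x),\qquad\delta(F,\Omega)=\operatorname{dist}\big(0,\widehat F(\partial\Omega)\big)\in[0,\infty].$$
The pair $(F,\Omega)$ is *admissible* if $\delta(F,\Omega)>0$.

Let $T$ be a topological space. An *admissible homotopy* is a family of fields $F^t_x=A(t,K(t,x))$, where $P$ is compact and $K:T\times\overline\Omega\to P$, $A:T\times P\to\mathcal M$ are continuous, such that every point of $T$ has a neighbourhood $V$ with $\inf_{t\in V}\delta(F^t,\Omega)>0$.

There are three basic examples.

- An operator $A\in\mathcal M$ is a constant field, with $\widehat F=A$.
- If $C:\overline\Omega\to X^*$ is compact, $F_x=A+C(x)$ is a field with $\widehat F=A+C$.
- If $g:\overline\Omega\to X$ is compact, $F_x=N_{g(x)}$ is a field, denoted by $N_g$. It is admissible exactly when $g$ has no fixed point on $\partial\Omega$.

Separating a monotone and a compact occurrence of the unknown is an idea from Browder's intertwined representations [5]. The degree is attached to $F$ and not only to $\widehat F$: in the third example $\widehat F$ records nothing but the fixed point set.

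**Definition 4.2.** Let $(F,\Omega)$ be admissible, with $F_x=A_{K(x)}$. Choose $\lambda,\rho>0$ with
$$\lambda(m+9\rho)\le\delta(F,\Omega),\tag{4}$$
and a $(\lambda,\rho)$-resolvent $(\xi,\xi^*)$ of $(A_p)$. The *degree* of $F$ on $\Omega$ is
$$\deg(F,\Omega)=d(\xi\circ K,\Omega).$$

We check that this number exists and is independent of the choices.

*Boundary points.* Let $(\xi,\xi^*)$ be any selection of $(\lambda^{-1}A_p)$ with
$$\|\xi^*(p)\|<\|\xi(p)\|+9\rho\qquad(p\in P).\tag{5}$$
A $(\lambda,\rho)$-resolvent satisfies (5), by (1). If $x=\xi(K(x))$, then
$$x^*=\lambda\xi^*(K(x))\in\widehat F(x),\qquad\|x^*\|<\lambda(m+9\rho).\tag{6}$$
By (4), $x\notin\partial\Omega$. For continuous $\xi$ the map $\xi\circ K$ is compact, so its Leray–Schauder degree is defined.

*Change of resolvent.* Let $R_0,R_1$ be $(\lambda,\rho)$-resolvents and $w_s=(1-s)R_0+sR_1$. Lemma 2.3(d) gives
$$r(w_s(p))\le\rho^2,\qquad\operatorname{dist}(w_s(p),\lambda^{-1}A_p)\le2\rho\sqrt{s(1-s)}\le\rho.$$
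Apply Proposition 3.1 on $[0,1]\times P$ with $\eta=2\rho\sqrt{s(1-s)}$. We obtain a jointly continuous selection $(\xi_s,\xi_s^*)$ of $(\lambda^{-1}A_p)$ that joins $R_0$ to $R_1$ and lies within $5\rho$ of $w_s$. By (1),
$$\|\xi_s^*(p)\|-\|\xi_s(p)\|\le\sqrt2\rho+5\sqrt2\rho<9\rho.$$
Thus (5) holds along the homotopy, and (d₃) applies.

*Change of $\lambda$ and $\rho$.* Let $(\lambda_0,\rho_0)$ and $(\lambda_1,\rho_1)$ satisfy (4), with $\lambda_0\le\lambda_1$, and put $\rho=\min(\rho_0,\rho_1)$. Apply Theorem 3.3 to the family $\lambda^{-1}A_p$ on $[\lambda_0,\lambda_1]\times P$. This gives $(\lambda,\rho)$-resolvents $R_\lambda$ of $(A_p)$, jointly continuous in $(\lambda,p)$. All the pairs $(\lambda,\rho)$ satisfy (4), so all the $R_\lambda$ give the same degree. Since $R_{\lambda_i}$ is also a $(\lambda_i,\rho_i)$-resolvent, the preceding step completes the comparison.

*Change of factorization.* Suppose $A_{K(x)}=A'_{K'(x)}$ on $\overline\Omega$. Let $Q$ be the closure of the range of $(K,K')$ in $P\times P'$. As $\mathcal M$ is Hausdorff, $A_p=A'_{p'}$ for $(p,p')\in Q$. Resolvents of the two families therefore pull back to resolvents of one family on $Q$, and they give the same degree.

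**Theorem 4.3.** *Let $X$ be any real Banach space and let $(F,\Omega)$ be admissible.*

(i) *If $F=A$ is constant, then $\deg(A,\Omega)$ is $1$ when $0\in\overline{A(\Omega)}$ and $0$ otherwise. If $A$ has a zero $x_0$, the degree is $1$ exactly when $x_0\in\Omega$. In particular $\deg(J,\Omega)=1$ if $0\in\Omega$. If $F=N_g$, then $\deg(F,\Omega)=d(g,\Omega)$.*

(ii) *If $\deg(F,\Omega)\ne0$, then $0\in\overline{\widehat F(\Omega)}$.*

(iii) *If $(F^t)_{t\in T}$ is an admissible homotopy, then $t\mapsto\deg(F^t,\Omega)$ is locally constant. It is constant if $T$ is connected.*

(iv) *If $\Omega_1,\Omega_2$ are disjoint open subsets of $\Omega$ and $0$ is not in the closure of $\widehat F(\overline\Omega\setminus(\Omega_1\cup\Omega_2))$, then*
$$\deg(F,\Omega)=\deg(F,\Omega_1)+\deg(F,\Omega_2).$$

*Proof.* (ii) Take $\rho=1$. For every small $\lambda$ the map $\xi\circ K$ has a fixed point in $\Omega$, and (6) applies.

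(i) Suppose $0\in\overline{A(\Omega)}$. Put $\rho=m+2$, choose $\lambda$ satisfying (4), and then choose $(x,x^*)\in A$ with $x\in\Omega$ and $\|x^*\|\le\lambda$. Since $r(x,x^*/\lambda)\le m^2+1<\rho^2$, this point is a resolvent over a one-point space. The degree is $1$ by (d₁). If $0\notin\overline{A(\Omega)}$, the degree is $0$ by (ii).

If $0\in A(x_0)$, then $(x_0,0)$ is a $(\lambda,\|x_0\|+1)$-resolvent for every $\lambda$. This gives the second assertion. For $N_g$, let $P$ be the closure of the range of $g$. Then $p\mapsto(p,0)$ is a resolvent of $(N_p)$ for large $\rho$ and every $\lambda$.

(iv) For $\rho=1$ and small $\lambda$, one resolvent computes all three degrees. By (6), the fixed points of $\xi\circ K$ then lie in $\Omega_1\cup\Omega_2$. Apply (d₂).

(iii) Fix $t_0$. Choose $\lambda$ such that $\lambda(m+9)\le\delta(F^t,\Omega)$ for all $t$ near $t_0$. Let $R=(\xi,\xi^*)$ be a $(\lambda,1)$-resolvent of $A(t_0,\cdot)$, and put
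$$\eta(t)=\sup_{p\in P}\operatorname{dist}\big(R(p),\lambda^{-1}A(t,p)\big).$$
The distance is upper semicontinuous in $(t,p)$ and vanishes on $\{t_0\}\times P$. As $P$ is compact, $\eta(t)$ is finite and tends to $0$ as $t\to t_0$.

For each $t$, Proposition 3.1 gives a continuous selection $R_t=(\xi_t,\xi_t^*)$ of $\lambda^{-1}A(t,\cdot)$ with $\|R_t-R\|\le5\eta(t)$. Since $\max_Pr(R(p))<1$, the map $R_t$ is a $(\lambda,1)$-resolvent for $t$ near $t_0$. It remains to show that, for $t$ near $t_0$, the affine homotopy between $\xi_t\circ K(t,\cdot)$ and $\xi\circ K(t_0,\cdot)$ has no fixed point on $\partial\Omega$.

Otherwise there are nets $t_i\to t_0$, $s_i\in[0,1]$ and $x_i\in\partial\Omega$ with
$$x_i=s_i\,\xi_{t_i}(K(t_i,x_i))+(1-s_i)\,\xi(K(t_0,x_i)).$$
Passing to a subnet, assume $s_i\to s$, $K(t_i,x_i)\to p$ and $K(t_0,x_i)\to p'$. Since $\xi_{t_i}\to\xi$ uniformly, $x_i$ converges in norm to $x=s\xi(p)+(1-s)\xi(p')\in\partial\Omega$. Continuity of $K$ gives $p=p'=K(t_0,x)$. Hence $x=\xi(K(t_0,x))$, which (4) and (6) exclude. □

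**Theorem 4.4.** *Let $D$ be an integer-valued function on admissible pairs. Suppose that $D(J,\Omega)=1$ whenever $0\in\Omega$, that $D$ satisfies (iv), and that it satisfies (iii) for $T=[0,1]$. Then $D=\deg$. The same holds if all fields considered, including those in the homotopies, are constant.*

*Proof.* *Step 1: $D(N_g,\Omega)=d(g,\Omega)$.* Additivity gives $D=0$ on the empty set. Let $u\in\Omega$, and let $U$ be an open ball centred at $0$ and containing $\overline\Omega$. By Lemma 3.4(b) for the zero operator, the family $\mu J$, $1\le\mu\le\infty$, joins $J$ to $N_0$. The family $N_{su}$, $0\le s\le1$, joins $N_0$ to $N_u$. Both are admissible on $U$, so
$$D(N_u,\Omega)=D(N_u,U)=D(J,U)=1.$$
Thus $(g,\Omega)\mapsto D(N_g,\Omega)$ satisfies (d₁). It inherits (d₂) and (d₃) from $D$, and Theorem 2.2 identifies it with $d$.

*Step 2: every admissible field can be deformed into some $N_g$.* Let $F_x=A_{K(x)}$, and fix a finite $\delta$ with $0<\delta\le\delta(F,\Omega)$. Choose $\lambda>0$ with
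$$\lambda m\le\delta/4,\qquad5\sqrt{2\lambda}\le\delta/4.$$
By Lemma 3.4(a), $B_p=A_p+\lambda J$ is a continuous family in $\mathcal M$. Let $(\xi,\xi^*)$ be a $(\lambda,1)$-resolvent of $(A_p)$. For $(x,x^*)\in A_p$ and $j\in J(x)$, monotonicity and (2) give
$$\langle x^*+\lambda j,x-\xi(p)\rangle=\langle x^*-\lambda\xi^*(p),x-\xi(p)\rangle+\lambda\langle j+\xi^*(p),x-\xi(p)\rangle\ge-\lambda.$$
Hence $\operatorname{dist}((\xi(p),0),B_p)\le\sqrt{2\lambda}$. Proposition 3.1 yields a continuous selection $(\zeta,\zeta^*)$ of $(B_p)$ with $\|\zeta^*\|\le\delta/4$. Put $B_p'=B_p-\zeta^*(p)$, so that $0\in B_p'(\zeta(p))$.

Consider in turn the following families, each composed with $K$:
$$A_p+s\lambda J\quad(0\le s\le1),\qquad B_p-s\zeta^*(p)\quad(0\le s\le1),$$
$$B_p'+\mu J(\cdot-\zeta(p))\quad(0\le\mu\le\infty).$$
They are continuous by Lemma 3.4, and they join $F$ to $N_{\zeta\circ K}$. Along the first two, the values on $\partial\Omega$ have norm at least $\delta/2$.

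For the third, let $x\in\partial\Omega$, $p=K(x)$, $b^*\in B_p'(x)$ and $j\in J(x-\zeta(p))$. We have $\|b^*\|\ge\delta/2$ and $\langle b^*,x-\zeta(p)\rangle\ge0$. For finite $\mu$ it follows that
$$\|b^*+\mu j\|\ge\max\{\delta/2-\mu\|x-\zeta(p)\|,\ \mu\|x-\zeta(p)\|\}\ge\delta/4.$$
For $\mu=\infty$ there are no values on $\partial\Omega$, because $x=\zeta(p)$ would give $0\in B_p'(x)$. All three homotopies are therefore admissible.

By Step 1, $D(F,\Omega)=d(\zeta\circ K,\Omega)$. By Theorem 4.3, $\deg(F,\Omega)$ has the same value.

If $F$ is constant, take $P$ to be a point. The homotopies then consist of constant fields and end at some $N_u$ with $u\notin\partial\Omega$. The first part of Step 1 gives $D(N_u,\Omega)=1$ if $u\in\Omega$, and additivity gives $0$ otherwise. □

Taking constant fields in Theorem 4.3 gives the continuation theorem.

**Theorem 4.5.** *Let $T$ be connected and let $(A_t)_{t\in T}$ be a graph-continuous family in $\mathcal M$. Suppose that $t\mapsto\operatorname{dist}(0,A_t(\partial\Omega))$ is locally bounded away from zero and that $0\in\overline{A_{t_0}(\Omega)}$ for some $t_0$. Then, for every $t\in T$,*
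$$0\in\overline{A_t(\Omega)}\qquad\text{and}\qquad A_t^{-1}(0)\subset\Omega.$$
*If $X$ is reflexive, $A_t^{-1}(0)$ is also nonempty.*

*Proof.* By Theorem 4.3(i) and (iii), every $A_t$ has degree $1$. Both displayed assertions follow from (i). If $X$ is reflexive, take $x_n\in\Omega$ and $x_n^*\in A_t(x_n)$ with $x_n^*\to0$ and $x_n\rightharpoonup x$. Then $(x,0)$ is monotonically related to $A_t$, so it belongs to $A_t$. □

**Remark 4.6.** a) If $X$ is not reflexive, James's theorem gives $y^*\notin J(X)$. On the ball of radius $\|y^*\|+1$, the homotopy $J-ty^*$ shows that $J-y^*$ has degree $1$. It has no zero, so the closure in Theorem 4.3(ii) is needed.

b) Assume, as in [19], that $X$ is reflexive, that $X$ and $X^*$ are locally uniformly convex, and that $0\notin A(\partial\Omega)$. Riahi's degree is Browder's degree of $A_\lambda+\lambda J$ for small $\lambda$, where $A_\lambda$ is the Yosida approximation. The unique zero of this map is $(1+\lambda^2)^{-1}$ times the zero of $A+\lambda(1+\lambda^2)^{-1}J$. By the standard theory of Tikhonov regularization, it tends to the zero of $A$ of least norm, or to infinity if $A$ has no zero. Since $A^{-1}(0)$ is convex, Riahi's degree is $1$ if $A$ has a zero in $\Omega$ and $0$ otherwise.

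It therefore equals $\deg(A,\Omega)$ when $(A,\Omega)$ is admissible. In all cases it equals $\deg(A+\lambda J,\Omega)$ for small $\lambda$. This last pair is admissible because, by local uniform convexity, bounded sequences of approximate zeros of $A+\lambda J$ converge to its zero.

We next obtain a Leray–Schauder principle. It applies in particular to $A+C$, with $A\in\mathcal M$, $0\in\operatorname{dom}A$ and $C$ compact.

**Proposition 4.7.** *Let $0\in\Omega$, and let $F_x=A_{K(x)}$ be a field with $\sup_p\operatorname{dist}(0,A_p(0))<\infty$.*

(a) *If the sets $(\widehat F+\mu J)(\partial\Omega)$, $\mu\ge0$, stay at a common positive distance from $0$, then $\deg(F,\Omega)=1$.*

(b) *If $\langle x^*,x\rangle\ge0$ for all $x\in\partial\Omega$ and $x^*\in\widehat F(x)$, then $0$ lies in the closure of $\widehat F(\overline\Omega)$.*

*Proof.* (a) Lemma 3.4(b) with $u_p=0$ gives an admissible homotopy from $F$ to $N_0$.

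(b) Otherwise all values of $\widehat F$ have norm at least some $\delta>0$. On $\partial\Omega$, for $j\in J(x)$, we then have
$$\|x^*+\mu j\|\ge\max\{\delta-\mu\|x\|,\ \mu\|x\|\}\ge\delta/2.$$
So the degree is $1$ by (a), contrary to Theorem 4.3(ii). □

Finally we show why the theory stops at type (D). The obstruction is the failure of range density found by Gossez [12]; see also [15].

**Proposition 4.8.** (a) *Let $A$ be maximal monotone and not of type (D). There are $u\in X$, $y_0^*,y_1^*\in X^*$ and an open ball $\Omega$ such that the monotone operators*
$$B_t=A+J(\cdot-u)-(1-t)y_0^*-ty_1^*,\qquad0\le t\le1,$$
*satisfy $\operatorname{dist}(0,B_t(\partial\Omega))\ge1$ and $0\in B_0(\Omega)$, but $0\notin\overline{B_1(X)}$.*

(b) *On $\ell^1$, no degree on the class of all maximal monotone operators has the three properties in Theorem 4.4.*

*Proof.* (a) By Theorem 2.1(a) there is $z=(u,y_1^*)$ with $\inf_{a\in A}r(a-z)>0$. Fix $(v,v^*)\in A$. For $x^*\in A(x)$ and $j\in J(x-u)$,
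$$\langle x^*+j,x-v\rangle\ge\langle v^*,x-v\rangle+\|x-u\|^2-\|x-u\|\,\|u-v\|.$$
Hence $\|x^*+j\|\to\infty$ as $\|x\|\to\infty$, uniformly in $x^*$ and $j$.

Suppose $x_n^*+j_n\to y_1^*$, with $x_n^*\in A(x_n)$ and $j_n\in J(x_n-u)$. Then $(x_n)$ is bounded, and $r(x_n-u,-j_n)=0$ implies $r(x_n-u,x_n^*-y_1^*)\to0$. This contradicts the choice of $z$, so $0\notin\overline{B_1(X)}$. It remains to take $y_0^*\in v^*+J(v-u)$ and a sufficiently large ball.

(b) The tail operator $(Sx)_n=\sum_{k\ge n}x_k$ is bounded, linear and maximal monotone, but not of type (D) ([20], Example 2.3). By (a) and linearity, some $y^*$ lies outside the closure of the range of $S+J$. The family $B_t=J+t(S-y^*)$, $0\le t\le1$, is graph-continuous.

Its members are maximal. Indeed, let $(x,x^*)$ be monotonically related to $J+tS$. Testing at $x+\varepsilon h$ and letting $\varepsilon\downarrow0$ bounds $\langle x^*-tSx,h\rangle$ by the directional derivative of $\frac12\|\cdot\|^2$ at $x$ in the direction $h$. Hence $x^*-tSx\in J(x)$.

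On the sphere of radius $\|y^*\|+1$, all values of $B_t$ have norm at least $1$. Normalization and homotopy invariance would give $B_1$ degree $1$ on the corresponding ball. Additivity with $\Omega_1=\Omega_2=\emptyset$ would give degree $0$. □

## 5. Application to convex functions

All functions here are proper, convex and lower semicontinuous. If $x^*$ is an $\varepsilon$-subgradient of $f$ at $x$, adding two subgradient inequalities gives $q(b-(x,x^*))\ge-\varepsilon$ for $b\in\partial f$. Lemma 2.3(b) then gives the Brøndsted–Rockafellar estimate
$$\operatorname{dist}((x,x^*),\partial f)\le\sqrt{2\varepsilon}.\tag{7}$$

**Definition 5.1.** A family $(f_s)$ is *bi-epicontinuous* if $s\mapsto\operatorname{epi}f_s$ and $s\mapsto\operatorname{epi}f_s^*$ are lower semicontinuous for the norm topologies.

For sequences this is slice convergence, which is Mosco convergence in reflexive spaces [2]. As in [2], it makes $s\mapsto\partial f_s$ continuous. Indeed, let $(x,x^*)\in\partial f_{s_0}$. Approximating $(x,f_{s_0}(x))$ and $(x^*,f_{s_0}^*(x^*))$ in the two epigraphs gives $(x_s,x_s^*)\to(x,x^*)$ with
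$$f_s(x_s)+f_s^*(x_s^*)-\langle x_s^*,x_s\rangle\to0,$$
and (7) applies.

**Proposition 5.2.** *Let $T$ be connected, $P$ compact, $(f_{t,p})$ bi-epicontinuous on $T\times P$, and $K:T\times\overline\Omega\to P$ continuous. Suppose that the sets $\partial f_{t,K(t,x)}(x)$, $x\in\partial\Omega$, are bounded away from $0$, locally uniformly in $t$. Suppose also that, for some $t_0$, the function $f_{t_0,p}$ is independent of $p$ and has a minimizer in $\Omega$.*

*Then for every $t\in T$ and $\varepsilon>0$ there is $x\in\Omega$ with*
$$f_{t,K(t,x)}(x)\le f_{t,K(t,x)}(y)+\varepsilon\|y-x\|\qquad\text{for all }y\in X.$$
*If $P$ is a point, then $\inf_\Omega f_t=\inf_Xf_t$ and every minimizer of $f_t$ lies in $\Omega$.*

*Proof.* The subdifferentials form an admissible homotopy of degree $1$. Theorem 4.3(ii) provides $x\in\Omega$ and an element of $\partial f_{t,K(t,x)}(x)$ of norm at most $\varepsilon$. The last assertions follow from the boundedness of $\Omega$ and from Theorem 4.5. □

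**Example 5.3.** Let $G\subset\mathbb R^n$ be bounded and open, and let $X=W_0^{1,1}(G)$ with $\|u\|=\int_G|\nabla u|$. Let $C:X\to X^*$ be compact on bounded sets, with $\|C(u)\|\le\theta<1$. It need not be a gradient. For $f(u)=\int_G\sqrt{1+|\nabla u|^2}$ and $u^*\in\partial f(u)$,
$$\langle u^*+C(u),u\rangle\ge f(u)-f(0)-\theta\|u\|\ge(1-\theta)\|u\|-|G|.$$
Proposition 4.7(b) gives $u_k$ with $\|u_k\|\le|G|/(1-\theta)$ and
$$-\operatorname{div}\frac{\nabla u_k}{\sqrt{1+|\nabla u_k|^2}}+C(u_k)\longrightarrow0\quad\text{in the norm of }X^*.$$

Our last result shows that the boundary condition must be locally uniform in the parameter.

**Proposition 5.4.** *Let $X$ be reflexive and infinite-dimensional, and let $\Omega$ be its open unit ball. There are continuous convex functions $f_t$, $0\le t\le1$, such that $t\mapsto\partial f_t$ is graph-continuous and each $(\partial f_t,\Omega)$ is admissible, but*
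$$\deg(\partial f_0,\Omega)=1,\qquad\deg(\partial f_t,\Omega)=0\quad(t>0).$$
*Each $f_t$ has exactly one minimizer, of norm $0$ for $t=0$ and of norm $2$ for $t>0$.*

*Proof.* Take a weakly null sequence of unit vectors $e_n$, with norming functionals $e_n^*$. After passing to a subsequence, $|\langle e_n^*,e_{n+1}\rangle|\le1/4$. For $s\in[0,1]$,
$$\|(1-s)e_n+se_{n+1}\|\ge\max\{1-5s/4,\ 2s-1\}\ge1/6.$$
Put $e(1/n)=e_n$, interpolate linearly and normalize. This gives a continuous path $e(t)$, $0<t\le1$, in the unit sphere with $e(t)\rightharpoonup0$ as $t\to0$. Define
$$f_0(x)=\|x\|,\qquad f_t(x)=\min_{0\le s\le2}\big(\|x-se(t)\|+t(2-s)\big)\quad(t>0).$$
These functions are convex and $1$-Lipschitz.

For $t>0$ we have $f_t(2e(t))=0$ and $f_t(x)\ge t\|x-2e(t)\|$. So $2e(t)$ is the only minimizer, and every subgradient at any other point has norm at least $t$. Subgradients of $f_0$ on $\partial\Omega$ have norm $1$. This gives admissibility and, by Theorem 4.3(i), the stated degrees.

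For $t,t'>0$,
$$\sup_X|f_t-f_{t'}|\le2\|e(t)-e(t')\|+2|t-t'|,$$
so (7) gives graph-continuity on $(0,1]$. Now let $x^*\in\partial f_0(x)$. For all $y\in X$,
$$f_t(y)\ge\langle x^*,y\rangle-2|\langle x^*,e(t)\rangle|,\qquad f_t(x)\le\langle x^*,x\rangle+2t.$$
Thus $x^*$ is an $\varepsilon_t$-subgradient of $f_t$ at $x$, where $\varepsilon_t=2t+2|\langle x^*,e(t)\rangle|\to0$. By (7), the family is also graph-continuous at $0$. □

This family satisfies $0\notin\bigcup_t\partial f_t(\partial\Omega)$. In view of Remark 4.6(b), it contradicts Theorems 4.2(iii) and 4.5 of [19] as stated. The proof of Theorem 4.2(iii) there keeps $t$ fixed while $\lambda\to0$, and so does not give the uniformity in $t$ that it needs. Under the locally uniform boundary condition, both statements are special cases of Theorems 4.3 and 4.5 above.
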